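# The Least Periods of MITL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of real numbers arise as the set of least periods of the ultimately periodic models of an MITL formula. Signals are finitely variable, constants are integers, and past operators are allowed. A period smaller than 1 forces every positive real to be a least period. Otherwise the set is a finite union of rational points, open intervals with rational or infinite endpoints, and tails $\{n\rho : n\ge n_0\}$ with $\rho$ rational. It obeys one further rule: a least period $m/k$ in lowest terms forces $m/j$ for every divisor $j$ of $k$, and an irrational least period forces all its multiples. Every such set is realized by a future formula with one proposition, and the set can be computed from the formula. For the fragment that Bersani, Rossi and San Pietro interpret over left-closed, right-open signals, the only change is that period 1 also forces every period.

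## 1 Introduction

Controllers, schedulers and clock generators are designed to settle into a cycle, and the length of that cycle is among the first things one wants to know about them. When such a system is described in Metric Interval Temporal Logic (MITL) [2], the length is not written in the specification. MITL has no singular intervals, so no operator says that an event recurs after exactly so many time units.

Exact periods can nevertheless be enforced. In their work on MITL satisfiability, Bersani, Rossi and San Pietro [3] give a formula that makes a proposition hold exactly at the multiples of 100. They extend it to a specification with periodic models, and they observe that closing one endpoint of one interval makes its behavior aperiodic. Their tool looks for periodic models up to a given bound. These examples raise a question about the logic itself: *which sets of periods can a specification allow?* Multiples of a period are always periods, so the informative object is the set $\mathrm{Per}(\phi)$ of the *least* periods of the ultimately periodic models of $\phi$.

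This paper answers the question for finitely variable signals and integer constants. Let $\mathrm{den}(P)$ be the denominator of $P$ in lowest terms. For irrational $P$ let $\mathrm{den}(P)=\infty$, which every positive integer divides. Call $S\subseteq\mathbb R_{>0}$ **admissible** if $S=\mathbb R_{>0}$ or the following three conditions hold.

- **(A1)** $S\subseteq[1,\infty)$.
- **(A2)** $S$ is a finite union of rational points, open intervals with rational or infinite endpoints, and *tails* $\{n\rho: n\in\mathbb N,\ n\ge n_0\}$ with $\rho\in\mathbb Q_{>0}$ and $n_0\ge1$.
- **(A3)** If $P\in S$ and $n$ is a positive divisor of $\mathrm{den}(P)$, then $nP\in S$.

We prove that the sets $\mathrm{Per}(\phi)$ are exactly the admissible sets, and that $\mathrm{Per}(\phi)$ is computable. For example, a specification that allows least period $7/6$ must allow $7/3$, $7/2$ and $7$, and it need not allow any other. One that allows $6/7$ allows every positive real. One that allows $\sqrt2$ allows every sufficiently large real.

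The model for such a statement is Sharkovskii's theorem on interval maps [15]. The closest classifications we know concern discrete time. Doering and Pavlov [7] described the sets of least periods of shifts of finite type, and de Jong [6] extended this to sofic shifts and finitely presented systems. Their sets are precisely the nonempty admissible sets of integers, for which (A3) is vacuous.

For timed automata [1], Comon and Jurski [5] showed that the reachability relation is definable in additive arithmetic. Rosenmann [14] showed that the set of possible event times is eventually periodic. These results do not describe least periods, and our classification is false for timed automata (Sect. 5). We know of no earlier classification of least periods for a dense-time logic.

The proof borrows four ideas:

- the bounded variability of metric subformulae [11, 3];
- regions [1], viewed as orbits of time automorphisms [4];
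- the stacking of unit intervals in monadic logic [12];
- cycle conditions for placing unit distances on a circle, familiar from cyclic scheduling and unit circular-arc graphs [16].

The main work is to deform a periodic model while controlling its least period.

Sect. 2 fixes the logic and the notion of period. Sect. 3 proves the classification and its effectiveness. Sect. 4 treats left-closed, right-open signals, and Sect. 5 concludes.

## 2 Languages

Let $AP$ be a finite set of propositions, $\mathbb R_+=[0,\infty)$ and $\mathbb N_+=\{1,2,\dots\}$. An *event* of a function is a point at which it is not locally constant. A *signal* is a function $M:\mathbb R_+\to2^{AP}$ with finitely many events in each bounded interval.

Formulae of MITL are given by
$$\phi ::= p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U_I\,\phi\mid\phi\,\mathbf S_I\,\phi ,$$
where $I$ is a nonsingular interval with endpoints in $\mathbb N\cup\{\infty\}$. We have $M,t\models\alpha\mathbf U_I\beta$ if $\beta$ holds at some $t'\in t+I$ and $\alpha$ holds throughout $(t,t')$. The operator $\mathbf S_I$ is symmetric, with $t'\in(t-I)\cap\mathbb R_+$. We write $\mathbf F_I\psi=\top\mathbf U_I\psi$, $\mathbf P_I\psi=\top\mathbf S_I\psi$ and $\mathbf G_I=\neg\mathbf F_I\neg$. Without a subscript, $\mathbf U$, $\mathbf S$ and $\mathbf F$ have the interval $(0,\infty)$, and $\mathbf G$ has $[0,\infty)$. A *future* formula has no $\mathbf S_I$. A *model* of $\phi$ is a signal with $M,0\models\phi$.

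Every formula can be effectively rewritten as an equivalent one whose only temporal operators are $\mathbf U$, $\mathbf S$, $\mathbf F_{(0,1)}$ and $\mathbf P_{(0,1)}$ [10]. When analyzing a formula $\phi$ in Sects. 2 and 3, we assume that it has this form. Its subformulae $\mathbf F_{(0,1)}\psi$ and $\mathbf P_{(0,1)}\psi$ are called *metric*. If there are $\mu$ of them, we put
$$N=6\mu+6 .$$
Let $sub(\phi)$ consist of $AP$ and the subformulae of $\phi$, and let $\hat M(t)=\{\psi\in sub(\phi): M,t\models\psi\}$. It is standard that $\hat M$ is again finitely variable.

A number $P>0$ is a *period* of $M$ if $M(t+P)=M(t)$ for all sufficiently large $t$. We call $M$ *periodic* if it has a period and is not eventually constant. In that case $M$ eventually agrees with a unique periodic function $M^*$ on $\mathbb R$, and its periods are the positive multiples of a *least period*. The set $\mathrm{Per}(\phi)$ consists of the least periods of the periodic models of $\phi$. A *period of $\phi$* is any period of a periodic model.

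**Lemma 1.** *$M$ and $\hat M$ have the same periods.*

*Proof.* Since $AP\subseteq sub(\phi)$, periods of $\hat M$ are periods of $M$. Conversely, a period $P$ of $M$ is a period of the truth value of each subformula, by induction. Only $\theta=\alpha\mathbf S\beta$ needs an argument. If $\alpha$ fails at arbitrarily late times, then for large $t$ it fails in $[t-P,t)$, and the value of $\theta$ at $t$ depends only on that interval. Otherwise $\alpha$ is eventually true, so $\theta$ is eventually monotone and hence eventually constant. ∎

## 3 Classification of Least Periods

Sects. 3.1 and 3.2 show which periods force others. Sects. 3.3 and 3.4 establish (A2), according to whether or not some period has denominator greater than $N$. Sect. 3.5 constructs formulae with prescribed periods.

### 3.1 Gaps and Retimings

A *retiming* is an increasing homeomorphism $h$ of $\mathbb R_+$. We write $hM=M\circ h^{-1}$, and similarly for functions on $\mathbb R$.

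A *gap* of $M$ is a maximal interval on which the argument $\psi$ of a given metric subformula is false. Its endpoints are written $\ell\le r\le\infty$. The gap is *long* if $r-\ell\ge1$, and *short* otherwise.

**Lemma 2.** *Let $h$ be a retiming such that*

- *$h(r)-h(\ell)<1$ for every short gap;*
- *$h(\ell+1)=h(\ell)+1$ for every long gap, and also $h(r-1)=h(r)-1$ if $r<\infty$.*

*Then $\widehat{hM}=h\hat M$. In particular, if $M$ is a model of $\phi$, so is $hM$.*

*Proof.* We use induction on subformulae. The Boolean operators, $\mathbf U$ and $\mathbf S$ depend only on the order of time. For a metric subformula with argument $\psi$, the gaps in $hM$ are, by induction, the images of the gaps in $M$. Long gaps stay long and short gaps stay short.

The formula $\mathbf F_{(0,1)}\psi$ is false exactly on the intervals $[\ell,r-1]$ of the long gaps. The formula $\mathbf P_{(0,1)}\psi$ is false exactly at $0$, on $[0,r]$ for a gap containing $0$, and on the intervals $[\ell+1,r]$ of the long gaps. By hypothesis, $h$ maps these sets to their counterparts in $hM$. ∎

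The next lemma is our means of destroying unwanted periods.

**Lemma 3.** *Let $M^*$ be a nonconstant, finitely variable function on $\mathbb R$ with period $Q$. Let $E$ be a set of its events with $E+Q=E$. Let $g$ be an increasing homeomorphism that moves each event in $E$ by $\varepsilon$ and fixes the other events, where $\varepsilon$ is outside the $\mathbb Q$-linear span of the events. Then the least period of $gM^*$ is $R=Q/j$ for some $j\in\mathbb N_+$. Moreover, $R$ is a period of $M^*$ and $E+R=E$.*

*Proof.* The function $gM^*$ is determined by the images of the events, so it has period $Q$. List the events of $M^*$ in increasing order as $(e_i)_{i\in\mathbb Z}$. The new events are $e_i+\varepsilon\chi_i$, where $\chi_i\in\{0,1\}$ indicates membership in $E$.

Translation by $R$ shifts their indices by some $d$, and it preserves the values at and between events. Thus
$$e_{i+d}-e_i-R=\varepsilon(\chi_i-\chi_{i+d}).$$
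The left side lies in the span of the events, because $Q$ is a difference of two events. Hence both sides vanish, which gives both claims. ∎

The span is countable, so arbitrarily small such $\varepsilon$ exist. We call them *generic*.

**Lemma 4.** *If $\phi$ has a period $P<1$, then $\mathrm{Per}(\phi)=\mathbb R_{>0}$.*

*Proof.* Take a periodic model with period $P$. By Lemma 1, each argument $\psi$ is either eventually false or eventually has only gaps of length at most $P$. So there are finitely many long gaps. For large enough $T$, every 1-Lipschitz retiming that is the identity on $[0,T]$ therefore satisfies Lemma 2.

Given $Q>0$, choose $n$ with $nP>Q$ and compress $[T,\infty)$ by the factor $Q/(nP)<1$. The result has period $Q$. Now move the events $e,e+Q,e+2Q,\dots$, for one late event $e$, by a small generic $\varepsilon$, keeping the other events fixed. The combined retiming can still be taken 1-Lipschitz. By Lemma 3 with $E=e+Q\mathbb Z$, the resulting model has least period $Q$. ∎

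### 3.2 Skeletons and Forcing

Propositions can change arbitrarily often in a unit of time, but few instants matter to Lemma 2. Let $M$ be a periodic model with period $P$. A *$P$-skeleton* of $M$ is a locally finite set $X\subseteq\mathbb R_+$ with these properties.

1. It contains $0$, and consecutive points are less than 1 apart.
2. It eventually agrees with a set $X^*=X^*+P\subseteq\mathbb R$ that contains an event of $M^*$.
3. For each long gap it contains $\ell$ and $\ell+1$, and also $r-1$ and $r$ if $r<\infty$.
4. Each short gap lies in some $[x,x']$ with $x,x'\in X$ and $x'-x<1$.

A $P$-skeleton is also a $kP$-skeleton for every $k\in\mathbb N_+$.

**Lemma 5.** *If $P\ge1$, there is a $P$-skeleton with at most $N$ points in each interval $[t,t+1)$.*

*Proof.* Take the union of the following subsets of $\mathbb R_+$.

- The multiples of $P/\lceil4P\rceil$, a step that lies in $(1/5,1/4]$.
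- The nonnegative points of $e+P\mathbb Z$, for one event $e$ of $M^*$.
- The finite endpoints of the gaps of length at least $1/2$.
- The finite points $\ell+1$ and $r-1$ of the long gaps.

They contribute at most $5$, $1$, $4\mu$ and $2\mu$ points to $[t,t+1)$, respectively. Properties 1 and 3 are clear, and property 2 follows from Lemma 1. For property 4, a short gap of length at least $1/2$ has its own endpoints in $X$. A shorter gap is enclosed by two grid points less than $1/4+1/2+1/4$ apart. ∎

An increasing map $g$ *respects* a set $Y$ if, for all $y,y'\in Y$, the numbers $g(y')-g(y)-1$ and $y'-y-1$ have the same sign (negative, zero or positive). The next lemma says that the prefix of a model never obstructs a deformation of its periodic part.

**Lemma 6.** *Let $X$ be a $P$-skeleton of $M$. Let $g$ be an increasing homeomorphism of $\mathbb R$ that respects $X^*$ and satisfies $g(t+P)=g(t)+Q$. Then $\phi$ has a periodic model with a $Q$-skeleton whose periodic parts are, up to a common translation, $gM^*$ and $g(X^*)$.*

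*Proof.* List $X$ as $0=x_0<x_1<\cdots$. Choose $i_0$ so that $X$ and $X^*$ agree from $x_{i_0}$ on, and put $y_i=g(x_i)$ for $i\ge i_0$. We define the earlier $y_i$ backwards, so that $x_i\mapsto y_i$ remains increasing and respects its domain.

Given $i$, let $j$ be the largest index with $x_j\le x_i+1$. Then $j\ge i+1$ and $x_j-x_{i+1}<1$, so $y_j-1<y_{i+1}$. If $x_j=x_i+1$, put $y_i=y_j-1$. Otherwise choose
$$y_j-1<y_i<\min(y_{i+1},\,y_{j+1}-1).$$
In both cases all signs are preserved.

Extend $x_i\mapsto y_i$ linearly up to $x_{i_0}$, use $g$ from there on, and subtract $y_0$. This gives a retiming $h$ that respects $X$. By properties 3 and 4, Lemma 2 applies. So $hM$ is a model, and $h(X)$ is a $Q$-skeleton of it. ∎

Join two points of $X^*$ if their distance is exactly 1. The connected components of this graph are called *chains*.

**Lemma 7.** *Let $X$ be a $Q$-skeleton of $M$, let $e\in X^*$ be an event of $M^*$, and let $C$ be its chain. There is $j\in\mathbb N_+$ such that $R=Q/j$ belongs to $\mathrm{Per}(\phi)$, is a period of $M$, and satisfies*
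$$e+R\mathbb Z\subseteq C+Q\mathbb Z .$$

*Proof.* The set $Z=C+Q\mathbb Z$ is a union of chains. Let $g$ move the points of $Z$ by a generic $\varepsilon$, fix all other events and all other points of $X^*$, and be linear in between. Distances equal to 1 in $X^*$ do not change. By periodicity and local finiteness, the other distances are bounded away from 1. For small $\varepsilon$, the map $g$ is therefore an increasing homeomorphism that respects $X^*$. Apply Lemma 6, and then Lemma 3 to the set of events in $Z$. ∎

**Lemma 8.** *If $P\in\mathrm{Per}(\phi)$ and $n$ divides $\mathrm{den}(P)$, then $nP\in\mathrm{Per}(\phi)$.*

*Proof.* By Lemma 4 we may assume $P\ge1$. Take a model with least period $P$, and apply Lemmas 5 and 7 with $Q=nP$. Since $Q/j$ is a period of this model, $j$ divides $n$. Also $Q/j\in\mathbb Z+Q\mathbb Z$, so there are integers $b,c$ with
$$Q(1-bj)=cj. \tag{1}$$
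If $P$ is irrational, then $bj=1$, so $j=1$. If $P=m/k$ in lowest terms, then (1) reads $m(1-bj)=cj\,(k/n)$, so $j$ divides $m$. Since $j$ also divides $k$, again $j=1$. ∎

### 3.3 Large Denominators

Let $\mathcal F_n=\{a/b: a,b\in\mathbb N_+,\ a\le n\}$. This set has no positive accumulation point. Let $J_n(P)$ be the largest open interval in $\mathbb R_{>0}$ that contains $P$ and avoids $\mathcal F_n\setminus\{P\}$.

**Lemma 9.** *Let $P\ge1$ be a period of $\phi$ with $\mathrm{den}(P)>N$, and let $n\ge N\lceil P\rceil$. For every $Q\in J_n(P)$, some periodic model of $\phi$ has period $Q$ and a $Q$-skeleton whose chains have at most $n$ points.*

*Proof.* Take a $P$-skeleton from Lemma 5. List $X^*$ as $(x_i)_{i\in\mathbb Z}$, with $x_{i+\nu}=x_i+P$ and $\nu\le n$.

An infinite chain would put one of the sets $x\pm\mathbb N+P\mathbb Z$ inside $X^*$. Such a set is dense if $P$ is irrational, and it has $\mathrm{den}(P)>N$ points per unit interval otherwise. So all chains are finite. Two distinct points of a chain cannot be congruent modulo $P$, since the chain would then be invariant under a nonzero translation. Hence each chain has at most $\nu$ points.

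We seek numbers $y_i$ with $y_{i+\nu}=y_i+Q$ that satisfy the following constraints, where $j$ is the largest index with $x_j\le x_i+1$:
$$y_i<y_{i+1},\qquad
\begin{cases} y_j=y_i+1 & \text{if } x_j=x_i+1,\\ y_j<y_i+1<y_{j+1} & \text{otherwise.}\end{cases}$$
Interpolating a solution gives a map $g$ as in Lemma 6. This map carries chains onto chains, so a solution suffices.

In the unknowns $y_0,\dots,y_{\nu-1}$, this is a finite system of strict and non-strict upper bounds on differences. Each bound is $c+bQ$, with $c\in\{-1,0,1\}$ and $b\in\mathbb Z$. We use the standard criterion: such a system is solvable if and only if every simple cycle of its constraint graph has nonnegative weight, and positive weight when it contains a strict constraint. A simple cycle has weight $a+bQ$, for integers $a,b$ with $|a|\le\nu$.

A cycle without strict constraints uses only the equalities. It lifts to a walk inside a chain, from some $x$ to $x+a=x-bP$. These points are congruent modulo $P$, so $a=b=0$.

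A cycle with a strict constraint has positive weight at $Q=P$, where $y_i=x_i$ is a solution. For $Q>0$ its weight can vanish only on $\mathcal F_n\setminus\{P\}$. So it stays positive on $J_n(P)$. ∎

Lemma 9 supplies periods. The next two lemmas show that most of them are least periods.

**Lemma 10.** *If $\phi$ has a period $P\ge1$ with $\mathrm{den}(P)>N$, then $[B,\infty)\subseteq\mathrm{Per}(\phi)$ for some integer $B$. For rational $P$, such a $B$ is computable from $P$ and $N$.*

*Proof.* Put $n=N\lceil P\rceil$. Let $Q\in J_n(P)$, and let $k\in\mathbb N_+$ satisfy $kQ\ge3n$. Apply Lemma 7, with period $kQ$, to the model and skeleton of Lemma 9. We obtain $R=kQ/j\in\mathrm{Per}(\phi)$.

If $j\ge2$, the point $e+\lfloor j/2\rfloor R$ has distance at least $kQ/3\ge n$ from $e+kQ\mathbb Z$. But every point of $C+kQ\mathbb Z$ has distance at most $n-1$ from that set. So $j=1$ and $kQ\in\mathrm{Per}(\phi)$. Finally, the multiples of the open interval $J_n(P)$ cover a half-line, which can be computed from its endpoints. ∎

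**Lemma 11.** *Suppose that $\phi$ has no period below 1. Let $B\in\mathbb N_+$ and $H=NB^2$. Each of the finitely many components of $[1,B]\setminus\mathcal F_H$ is either contained in $\mathrm{Per}(\phi)$ or disjoint from it.*

*Proof.* Let a component $K$ contain a period $P$. Then $P$ is irrational or has numerator greater than $NB$, so $\mathrm{den}(P)>N$. With $n=NB$ we have $K\subseteq J_n(P)$.

Let $Q\in K$, and apply Lemma 7 to the model and skeleton of Lemma 9. We obtain $Q/j\in\mathrm{Per}(\phi)$, together with equation (1) for some $c$ with $|c|<n$. Since $Q/j\ge1$, we have $j\le B$. If $j\ge2$, then $1-bj\ne0$ and
$$Q=\frac{|c|\,j}{|1-bj|}\in\mathcal F_H,$$
a contradiction. Hence $Q\in\mathrm{Per}(\phi)$. ∎

### 3.4 Bounded Denominators

Fix $D\in\mathbb N_+$ and put $\delta=1/D$. A *cell* is a map $c:[0,\delta)\to2^{sub(\phi)}$ that has finitely many events and is consistent with the Boolean connectives. Cutting $\hat M$ at the multiples of $\delta$ turns it into an infinite word of cells. We describe these words by a transition system.

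A *state* $s$ has a component $s_\theta$ for each temporal subformula $\theta$. This component is a bit for $\mathbf U$ and $\mathbf S$, a number in $[0,1]$ for $\mathbf F_{(0,1)}$, and a number in $[-1,0]$ for $\mathbf P_{(0,1)}$. There is a transition $s\xrightarrow{c}s'$ if the conditions below hold for all $t\in[0,\delta)$. Formulae are read from the labels of $c$, and $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$.

- $\theta=\alpha\mathbf U\beta$. Let $u(I)$ say that either $\beta$ holds at a point of $I$ and $\alpha$ at all earlier points of $I$, or $\alpha$ holds throughout $I$ and $s'_\theta=1$. We require $\theta\in c(t)\Leftrightarrow u((t,\delta))$ and $s_\theta=1\Leftrightarrow u([0,\delta))$.

- $\theta=\alpha\mathbf S\beta$. Let $v(t)$ say that either $\beta$ holds at a point of $[0,t)$ and $\alpha$ at all later points of $[0,t)$, or $\alpha$ holds throughout $[0,t)$ and $s_\theta=1$. We require $\theta\in c(t)\Leftrightarrow v(t)$ and $s'_\theta=1\Leftrightarrow v(\delta)$.

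- $\theta=\mathbf F_{(0,1)}\psi$. We require that $\theta\in c(t)$ exactly when $\psi$ holds somewhere in $(t,\delta)$ or $\delta+s'_\theta<t+1$. Moreover,
$$s_\theta=\min\big(1,\ \delta+s'_\theta,\ \inf\{x:\psi\in c(x)\}\big).$$

- $\theta=\mathbf P_{(0,1)}\psi$. We require that $\theta\in c(t)$ exactly when $\psi$ holds somewhere in $[0,t)$ or $s_\theta>t-1$. Moreover,
$$s'_\theta=\max\big(-1,\ s_\theta-\delta,\ \sup\{x:\psi\in c(x)\}-\delta\big).$$

A transition *postpones* $\theta=\alpha\mathbf U\beta$ if $s'_\theta=1$ and $\alpha\wedge\neg\beta$ holds throughout $c$. A state is *initial* if its $\mathbf S$-components are $0$ and its $\mathbf P$-components are $-1$. A state is *reachable* if it ends a nonempty run from an initial state whose first cell $c$ has $\phi\in c(0)$.

Let $L_s$ be the set of labels of those nonempty runs from $s$ to $s$ that contain, for each $\mathbf U$-subformula, a transition not postponing it. The set $L_s$ is closed under concatenation.

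**Lemma 12.** *A nonempty word $w$ of cells belongs to $L_s$ for some reachable $s$ if and only if $\phi$ has a model $M$ for which $\hat M$ ends in $w^\omega$.*

*Proof.* Define the *true state* of a signal at a time $T\in\delta\mathbb N$ as follows.

- The component of $\alpha\mathbf U\beta$ says whether $\beta$ holds at some $x\ge T$ with $\alpha$ throughout $[T,x)$.
- The component of $\alpha\mathbf S\beta$ is its truth value at $T$.
- The component of $\mathbf F_{(0,1)}\psi$ is $\min(1,\inf\{x-T: x\ge T,\ M,x\models\psi\})$.
- The component of $\mathbf P_{(0,1)}\psi$ is $\max(-1,\sup\{x-T: x<T,\ M,x\models\psi\})$.

The true states form a run on $\hat M$ from an initial state, and this run postpones no formula forever. If $\hat M$ ends in $w^\omega$, they eventually repeat with period $|w|$. So for a model we get $w\in L_s$ with $s$ reachable.

Conversely, reach $s$ and repeat the loop forever. Let $M$ be the propositional part of the resulting word. We show by induction on subformulae that the state components and the labels are the true ones.

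For $\mathbf S$ and $\mathbf P$, the components are determined by the recurrences and the initial values. For $\mathbf F$, they are determined by unfolding the recurrence $D$ times. For $\alpha\mathbf U\beta$, the bit is copied across a cell satisfying $\alpha\wedge\neg\beta$ throughout, and at the start of any other cell it is determined by that cell. If $\alpha\wedge\neg\beta$ holds forever, the condition on postponement forces the correct value $0$.

In each case, correct components give correct labels. Thus the word is $\hat M$, and $M$ is a model. ∎

Let $\mathcal H$ be the group of increasing homeomorphisms $h$ of $\mathbb R$ with $h(0)=0$ and $h(t+\delta)=h(t)+\delta$. It acts on cells by retiming, and on states through their numerical components. It preserves transitions, initial states and postponement.

For each $k$, the group has finitely many orbits on $k$-tuples of states. Indeed, write each numerical component as a multiple of $\delta$ plus a remainder in $[0,\delta)$. An orbit is determined by the bits, the multiples, and the relative order of $0$ and the remainders.

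A word is *primitive* if it is not a proper power. We use two classical facts, valid over any alphabet. Commuting nonempty words are powers of the same primitive word [9]. Two sequences with periods $p$ and $q$ that agree on their first $p+q-\gcd(p,q)$ terms are equal [8].

**Lemma 13.** *Let $L$ be a nonempty set of nonempty words, closed under concatenation, and let $d$ be the greatest common divisor of their lengths.*

1. *If no two distinct words of $L$ have equal length, then $L$ contains at most one primitive word, which is then its shortest word.*
2. *If $u\ne v$ are words of $L$ of equal length, then for each $z\in L$ with $|z|\ge5|u|$, one of $zu$ and $zv$ is primitive. Hence the lengths of the primitive words of $L$ form a cofinite subset of $d\mathbb N_+$.*

*Proof.* In the first case $uv=vu$ for all $u,v\in L$, so all words of $L$ are powers of one primitive word.

In the second case put $n=|zu|$, and suppose that neither word is primitive. Then $(zu)^\omega$ and $(zv)^\omega$ have periods $p$ and $q$ that are proper divisors of $n$. Whether or not $p=q$, we have $p+q-\gcd(p,q)\le5n/6\le|z|$. So the sequences are equal, contradicting $u\ne v$. The lengths of the words of $L$ are closed under addition, and therefore include all large multiples of $d$. ∎

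**Lemma 14.** *If every period of $\phi$ has denominator at most $N$, then $\mathrm{Per}(\phi)$ is a finite union of rational points and tails.*

*Proof.* Take $D=N!$, so that every period is a multiple of $\delta$. By Lemmas 1 and 12, $\mathrm{Per}(\phi)$ consists of the numbers $|w|\delta$, where $s$ is reachable and $w\in L_s$ is primitive and nonconstant as a function of time. Primitive words of length at least 2 are nonconstant. The lengths contributed by $s$ depend only on its orbit. Apply Lemma 13 to one state in each reachable orbit with $L_s\neq\emptyset$. ∎

### 3.5 Realization

Let $AP=\{p\}$. The models of
$$\mathbf G\big((p\Rightarrow\mathbf G_{(0,1)}\neg p)\wedge\mathbf Fp\big)$$
are the *trains*: $p$ holds exactly at instants $t_0<t_1<\cdots$ with $t_{i+1}-t_i\ge1$.

In a train, the number of these instants in $(t,t+a]$ is the number of formulae $\mathbf F_{(c,c+1]}p$, $0\le c<a$, that are true at $t$. Opening the last interval gives the number in $(t,t+a)$. Hence a future formula can require, for all $i$, any fixed Boolean combination of comparisons between differences $t_{i+k}-t_i$ and integers.

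**Lemma 15.** *There are future formulae over $\{p\}$ with the following sets of least periods.*

- *(a) The set $\{n\rho: n\mid k\}$, for any $\rho=m/k\ge1$ in lowest terms.*
- *(b) The set $\mathbb N_+J=\bigcup_{n\ge1}nJ$, for any bounded open interval $J\subseteq(1,\infty)$ with rational endpoints.*
- *(c) Some cofinite subset of any given tail $\{n\rho:n\ge n_0\}$.*

*Proof.* If a train has a period $P$ with $n$ instants per period, then $t_{i+nk}-t_i=kP$ for large $i$. Thus
$$kP\text{ is a sum of } n \text{ differences of the form } t_{j+k}-t_j. \tag{2}$$

(a) Require $t_{i+k}-t_i=m$. Then $m$ is a period with $k$ instants, so every least period is $m/j$ for a divisor $j$ of $k$. The equally spaced train has least period $\rho$, and Lemma 8 supplies the other values.

(b) Write $J=(a/k,b/k)$ and require $a<t_{i+k}-t_i<b$. By (2), every period lies in $\mathbb N_+J$. Given $P\in J$ and $n\ge1$, take the train with spacing $P$ and move every $n$-th instant by a small generic $\varepsilon$. This is a model, and its least period is $nP$ by Lemma 3.

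(c) Write $\rho=m/k$ and require
$$t_{i+1}-t_i\ge n_0m,\qquad t_{i+k}-t_i\in\{(n_0k+j)m: 1\le j\le k+1\}.$$
Every period is at least $n_0m\ge n_0\rho$, and it is a multiple of $\rho$ by (2). So it belongs to the tail.

Put $a=n_0k+1$ and $b=a+k$. Every train whose consecutive differences lie in $\{a\rho,b\rho\}$ is a model. As $a$ and $b$ are coprime, every $n>ab$ equals $xa+yb$ for some integers $x,y\ge1$. Repeating $x$ differences $a\rho$ followed by $y$ differences $b\rho$ gives least period $n\rho$. ∎

### 3.6 Characterization

**Theorem 1.** *For $S\subseteq\mathbb R_{>0}$, the following are equivalent over finitely variable signals.*

1. *$S=\mathrm{Per}(\phi)$ for an MITL formula $\phi$ with integer constants, possibly with past operators.*
2. *$S=\mathrm{Per}(\phi)$ for a future such formula with a single proposition.*
3. *$S$ is admissible.*

*Proof.* Clearly 2 implies 1.

Assume 1. If $\phi$ has a period below 1, then $S=\mathbb R_{>0}$ by Lemma 4. Otherwise (A1) holds, and (A3) is Lemma 8. If some period has denominator greater than $N$, then (A2) follows from Lemmas 10 and 11. If none has, it follows from Lemma 14.

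Assume 3. The set $\mathbb R_{>0}$ is realized by $\top$, so let $S$ satisfy (A1)–(A3). Since $\mathrm{Per}(\phi\vee\phi')=\mathrm{Per}(\phi)\cup\mathrm{Per}(\phi')$, it suffices to cover each piece in (A2) by finitely many sets from Lemma 15 that lie inside $S$.

A rational point of $S$ is covered by (a), and the covering set lies in $S$ by (A3). A tail is covered by (c) and finitely many points.

Consider a nonempty interval $J\subseteq S$ from (A2). The set $\mathbb N_+J$ contains a half-line and is a finite union of intervals. By (A3), all its irrational points belong to $S$. So one of the intervals in (A2) is unbounded, and $S$ is a finite union of points and intervals. The difference $\mathbb N_+J\setminus S$ is then a finite union of points and intervals with no irrational element. It is therefore a finite set of rationals.

By (A1), only finitely many points of $J$ have a multiple in this set. They are rational, and we cover them by (a). Removing them from $J$ leaves finitely many open intervals $J'$ with $\mathbb N_+J'\subseteq S$. These are covered by (b), using $(x,\infty)=\mathbb N_+(x,3x)$ for an unbounded one. ∎

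Say that $P$ *forces* $Q$ if $P\in\mathrm{Per}(\phi)$ implies $Q\in\mathrm{Per}(\phi)$ for every $\phi$.

**Corollary 1.** *$P$ forces $Q$ if and only if $P<1$, or $Q=nP$ for a positive divisor $n$ of $\mathrm{den}(P)$.*

*Proof.* Lemmas 4 and 8 give sufficiency. For rational $P\ge1$, necessity follows from Lemma 15(a). For irrational $P>1$ and $Q\notin\mathbb N_+P$, apply Lemma 15(b) to an interval around $P$ that avoids the finitely many numbers $Q/n\ge1$. ∎

### 3.7 Computability

We use the following result of Rabinovich [13]: the monadic second-order theory of $(\mathbb R_+,<)$ is decidable when set variables range over finitely variable predicates.

**Theorem 2.** *Given an MITL formula $\phi$ with integer constants, one can decide whether $\mathrm{Per}(\phi)=\mathbb R_{>0}$, and otherwise compute a presentation of $\mathrm{Per}(\phi)$ as in (A2).*

*Proof.* Fix $D$, and identify $[0,\delta)$ with $\mathbb R_+$ as an ordered set. A cell is a tuple of finitely variable, eventually constant predicates. A state is a tuple of points together with a finite amount of data. Transitions, postponement, equality of cells and orbits of tuples of states are all definable in the monadic logic of order.

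We can therefore compute the finite graphs that transitions induce on orbits of states, of pairs and of triples. By invariance under $\mathcal H$, a path of orbits lifts to actual transitions from any tuple in its first orbit. This lets us compute the reachable orbits and, for a state $s$ in each of them, the following data.

- (i) The set of lengths of the words of $L_s$, and that of its nonconstant words, as unary regular languages. Track the orbit of the pair formed by $s$ and the current state. Also record the labels seen, and the formulae that some transition has not postponed.
- (ii) Whether $L_s$ has two distinct words of equal length, and if so one such length. Track $s$ and two current states in the same way, and record whether the two cells have ever differed.
- (iii) For a given $n$, whether $L_s$ has a primitive nonconstant word of length $n$. This is a single monadic sentence.

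First take $D=2$, and use (i) and Lemma 12 to test whether $1/2$ is a period. By Lemma 4, this decides whether $\mathrm{Per}(\phi)=\mathbb R_{>0}$.

Suppose it is not. Then there is no period below 1, and membership of a rational $Q\ge1$ in $\mathrm{Per}(\phi)$ is decidable. Indeed, choose $D$ so that $Q/j$ is a multiple of $\delta$ for every positive integer $j\le Q$. A periodic model with period $Q$ then has a least period in $\delta\mathbb N$, so (iii) with $n=Q/\delta$ answers the question.

Next take for $D$ a prime $q>N$, and use (i) to test whether some period has denominator $q$.

If so, find one and compute $B$ by Lemma 10. By Lemma 11, it remains to test the points of $\mathcal F_H\cap[1,B]$ and one rational in each interval between them.

If not, $\mathrm{Per}(\phi)$ contains no half-line. By Lemma 10, all periods then have denominator at most $N$. Take $D=N!$. For each reachable orbit, (i), (ii) and Lemma 13 give a threshold beyond which the lengths of primitive words are known. The finitely many smaller lengths are tested by (iii). ∎

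## 4 Left-Closed, Right-Open Signals

A signal is *l.c.r.o.* if its maximal intervals of constancy are left-closed and right-open. The first translation in [3] is restricted to such signals. It handles the fragment $\mathcal L$ generated by the Boolean connectives, $\mathbf U$, and the operators $\mathbf F_I$ with $I$ right-closed or unbounded. On l.c.r.o. signals, the truth value of every formula of $\mathcal L$ is l.c.r.o. [3, Lemma 2].

**Theorem 3.** *The sets of least periods of the l.c.r.o. models of formulae of $\mathcal L$ are exactly $\mathbb R_{>0}$ and the admissible sets that do not contain 1. One proposition suffices to realize them, and they are computable from the formula.*

*Proof.* The l.c.r.o. signals are the models of $\lambda=\bigwedge_{p\in AP}\mathbf G(p\Leftrightarrow p\,\mathbf U\top)$. So the set in question is $\mathrm{Per}(\phi\wedge\lambda)$, which is admissible and computable by Theorems 1 and 2.

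*Period 1 forces every period.* Let $M$ be a periodic l.c.r.o. model of $\phi\in\mathcal L$ with period 1. The truth value of each subformula $\psi$ is l.c.r.o. and has period 1. So there is $T$ such that, on $[T,\infty)$, each $\psi$ is either always false or false only on intervals of length less than 1.

Let $K$ be the largest constant in $\phi$, and let $h$ be a 1-Lipschitz retiming that is the identity on $[0,T+K]$. We claim that $h$ carries the truth value of each subformula on $M$ to its truth value on $hM$. In the induction, only $\mathbf F_I\psi$ needs checking.

If $\psi$ is false on $[T,\infty)$, its truth value is the same function of time on both signals, and so is that of $\mathbf F_I\psi$. Otherwise, in both signals, $\psi$ holds somewhere in every open unit interval after $T$. Then $\mathbf F_I\psi$ is true on $[T,\infty)$ in both, and true everywhere if $I$ is unbounded. For bounded $I$ and $t<T$, the window $t+I$ lies where $h$ is the identity.

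This proves the claim. The retimings in the proof of Lemma 4 now give every least period.

*Realization.* The set $\mathbb R_{>0}$ is realized by $\top$. For the other sets, we replace the instants of a train by pulses.

The formula $\mathbf G\neg(\alpha\mathbf U\beta)$ says that there is no $t>0$ at which $\beta$ holds with $\alpha$ holding just before $t$. Conjunctions of such formulae impose any Boolean condition on the values of finitely many formulae just before and at each $t>0$. Together with $\neg p\wedge\mathbf G\mathbf Fp\wedge\mathbf G\mathbf F\neg p$, require that $\mathbf F_{(0,1]}p$ be false whenever $p$ becomes false. This says that $p$ holds exactly on intervals $[t_i,t'_i)$, $i\in\mathbb N$, with $t_0>0$ and $t_{i+1}>t'_i+1$.

Put $\sigma\chi=\mathbf G_{(0,1]}\mathbf F_{(0,1]}\chi$. Suppose that $\chi$ is l.c.r.o., and that its maximal false intervals are longer than 1, except possibly one containing $0$. Then $\sigma\chi$ holds at $t$ if and only if $\chi$ holds at $t+1$:

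- If $\chi$ holds at $t+1$, it holds somewhere in $(x,x+1]$ for every $x\in(t,t+1]$. For $x=t+1$ this uses right continuity.
- If $t+1$ lies in a maximal false interval $[\ell,r)$, then $r-\ell>1$, even when $\ell=0$. So $[\ell,r-1)$ meets $(t,t+1]$, and $\mathbf F_{(0,1]}\chi$ fails there.

By induction, $\sigma^cp$ holds at $t$ exactly when $p$ holds at $t+c$. Consequently $\neg\sigma^cp\wedge\mathbf F_{(0,1]}\sigma^cp$ holds at $t$ exactly when some $t_i$ lies in $(t+c,t+c+1]$.

For $0\le c<a$, these formulae count the rising edges in $(t,t+a]$. Evaluated at $t_i$, they count those in $(t_i,t_i+a]$. Evaluated just before $t_i$, they count those in $[t_i,t_i+a)$. All the conditions of Lemma 15 can therefore be imposed on the sequence $(t_i)$ within $\mathcal L$.

Every period of the signal is a period of the train $(t_i)$. The upper bounds in parts (b) and (c) were proved for all periods, so they still hold. Each witnessing train has finitely many spacings, all greater than 1. Giving its pulses a small constant width yields a model with the same least period.

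For part (a) with $\rho>1$, add $\mathbf G(p\Leftrightarrow\sigma^mp)$. A least period then divides $m$ and is a period of $(t_i)$, so it equals $m/j$ with $j\mid k$. Equally spaced narrow pulses give least period $\rho$. Lemma 8, applied to the conjunction with $\lambda$, gives the other values.

The proof of Theorem 1 now realizes every admissible subset of $(1,\infty)$. ∎

## 5 Conclusions

Over finitely variable signals and with integer constants, the sets of least periods of MITL specifications are exactly the admissible sets, and they can be computed. It is therefore decidable whether a specification allows a unique least period, whether all its least periods lie in a given rational interval, and whether two specifications allow the same least periods.

The classification is specific to MITL. With a singular interval, the formula $\mathbf G(p\Leftrightarrow\mathbf F_{[1,1]}p)$ has least periods $\{1/n:n\ge1\}$. A timed automaton with two alternately reset clocks can require $t_{i+2}=t_i+1$, which gives least periods $\{1/2,1\}$. Neither set is admissible. In the second example the run can have a longer period than the signal it reads. The circular clock resets of [3] have the same effect, which is why we worked with skeletons and states that inherit the periods of the signal.

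We have not determined the complexity of computing $\mathrm{Per}(\phi)$, nor the corresponding classifications for singular intervals and for timed automata.
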